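\documentclass[a4paper,12pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Op}{\mathrm{Op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title[Higher order concentration for ordered eigenvalues]{Higher Order Concentration for the ordered eigenvalues of Wigner matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider $N \times N$ Wigner matrices whose centered and normalized entries satisfy a Poincar\'e-type inequality. We show that a function of the ordered eigenvalues which is centered, together with its derivatives up to order $d-1$, concentrates on the optimal scale $N^{-d/2}$ as soon as its $d$-th derivative is bounded in operator norm. No Hilbert--Schmidt condition is needed. The proof rests on a weighted Poincar\'e-type inequality for the spectrum in which the $k$-th polynomial mode of the gradient has coefficient $1/k$, up to an error weight that is polynomially small with high probability.
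\end{abstract}

\maketitle

\section{Introduction}

This note concerns the role of Hilbert--Schmidt norms in higher order concentration of measure. Let $\mu$ be a probability measure on $\R^n$ satisfying a \emph{Poincar\'e-type inequality} with constant $\sigma^2$, that is,
\begin{equation}\label{PI}
\Var_\mu(f) \le \sigma^2 \int |\nabla f|^2\, d\mu
\end{equation}
for all bounded smooth $f$. F.~G\"otze and H.~Sambale \cite{G-S1}, Theorem 1.2, proved that if $f$ and its partial derivatives of order less than $d$ have mean zero, then
\[
\int \exp\big(c\,|f|^{1/d}/\sigma\big)\, d\mu \le 2,
\]
provided that the $d$-th derivative of $f$ has operator norm at most $1$ and Hilbert--Schmidt norm at most $1$ in $L^2(\mu)$. For product measures the second condition is indispensable, as is seen from quadratic forms in Gaussian variables.

One of the applications in \cite{G-S1} is to the joint law of the ordered eigenvalues of a random matrix, which is far from a product measure. We ask whether this law needs the Hilbert--Schmidt condition at all. For Wigner matrices it does not, at any order $d$. The reason is that the Poincar\'e-type inequality for the spectrum is wasteful in all but a few directions.

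Earlier higher order bounds include those of R.~Adamczak and P.~Wolff \cite{A-W}, of F.~G\"otze and H.~Sambale \cite{G-S2} and of S.\,G.~Bobkov, F.~G\"otze and H.~Sambale \cite{B-G-S}. All of them involve Hilbert--Schmidt norms. For Wigner matrices, much is known about special functions of the spectrum. L.~Erd\H{o}s, H.-T.~Yau and J.~Yin \cite{E-Y-Y} proved rigidity of the individual eigenvalues, B.~Landon and P.~Sosoe \cite{L-S} treated linear statistics under almost optimal regularity in the bulk, and Z.~Bao and Y.~He \cite{B-H} found the limit law of a smoothed quadratic statistic. Here we deal with general functions of all $N$ eigenvalues.

Throughout, $N \ge 2$, and $\Xi = (\xi_{jk}/\sqrt{N})_{1 \le j,k \le N}$ is a real symmetric or complex Hermitian random matrix subject to the following assumption.

\begin{itemize}
\item[(W)] The $\xi_{jk}$, $j \le k$, are independent and centered, with $\E|\xi_{jk}|^2 = 1$ for $j<k$ and $\E\xi_{jj}^2 = s^2 > 0$. In the complex case, the real and imaginary parts of $\xi_{jk}$, $j<k$, are independent with variance $1/2$. The law of each of these real random variables satisfies \eqref{PI} with constant $\sigma^2$.
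\end{itemize}

Let $\mu^{(N)}$ be the law of the vector $\lambda$ of eigenvalues $\lambda_1 \le \ldots \le \lambda_N$ of $\Xi$. It satisfies \eqref{PI} with constant $2\sigma^2/N$, cf.\ \cite{B-G}. For $f \in \mathcal{C}^d(\R^N)$, we regard $f^{(d)}(x)$ as a $d$-linear form and write $|f^{(d)}(x)|_\Op$ for the supremum of $|f^{(d)}(x)[v_1,\ldots,v_d]|$ over Euclidean unit vectors $v_1,\ldots,v_d$.

Our first result answers the question raised above.

\begin{theorem}\label{main}
Assume \textup{(W)}, and let $f \colon \R^N \to \R$ be $\mathcal{C}^d$-smooth, $d \in \mathbb{N}$. Suppose that $f$ and all its partial derivatives of order at most $d-1$ have mean zero under $\mu^{(N)}$, and that
\[
|f^{(d)}(x)|_\Op \le 1 \qquad \text{for all } x \in \R^N.
\]
Then, with $c > 0$ depending on $d$, $\sigma$ and $s$ only,
\begin{equation}\label{mainPI}
\int \exp\big(c\sqrt{N}\, |f|^{1/d}\big)\, d\mu^{(N)} \le 2.
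\end{equation}
If the laws in \textup{(W)} also satisfy a logarithmic Sobolev inequality with constant $\sigma^2$, then
\begin{equation}\label{mainLSI}
\int \exp\big(cN |f|^{2/d}\big)\, d\mu^{(N)} \le 2.
\end{equation}
\end{theorem}

The centering can always be achieved by subtracting a polynomial of degree at most $d-1$. The scale $N^{-d/2}$ and the exponents $1/d$ and $2/d$ are optimal, see Section~3.

Since the Hilbert--Schmidt norm of a $d$-linear form may exceed its operator norm by a factor of order $N^{(d-1)/2}$, the theorem from \cite{G-S1} gives only the scale $N^{-1/2}$ under these hypotheses. Rigidity and Taylor's formula do better and give $N^{-d/2+o(1)}$. However, a bound in terms of $|\lambda - \E\lambda|^d$ cannot reach $N^{-d/2}$: already for the GUE, $\E|\lambda - \E\lambda|^2$ has order $(\log N)/N$, cf.\ \cite{Gu, D}.

We deduce Theorem \ref{main} from a first order inequality, which is our second main result. Let $\rho$ be the semicircle law on $[-2,2]$, and define its quantiles $\gamma_j \in [-2,2]$ by $\rho([-2,\gamma_j]) = j/N$. Let $\psi_1,\ldots,\psi_N$ be the orthonormal basis of $\R^N$ obtained by the Gram--Schmidt procedure from the vectors $(\gamma_1^{k-1},\ldots,\gamma_N^{k-1})$, $k = 1,\ldots,N$.

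\begin{theorem}\label{weighted}
Assume \textup{(W)}. There is a measurable function $w \colon \R^N \to [0,2]$ with
\begin{equation}\label{wsmall}
\mu^{(N)}\big(w > 2N^{-1/20}\big) \le C\exp\big(-cN^{1/20}\big)
\end{equation}
such that every $\mathcal{C}^1$-smooth $f \in L^2(\mu^{(N)})$ satisfies
\begin{equation}\label{wPI}
\Var_{\mu^{(N)}}(f) \le \frac{C}{N} \int \Big( \sum_{k=1}^N \frac{\langle \nabla f, \psi_k\rangle^2}{k} + w^2\, |\nabla f|^2 \Big)\, d\mu^{(N)}.
\end{equation}
The constants $C, c > 0$ depend on $\sigma$ and $s$ only.
\end{theorem}

Thus the usual Poincar\'e-type inequality improves by a power of $N$ outside a fixed subspace of dimension about $N^{1/10}$. For fixed $k$, the order $1/k$ of the coefficients is optimal, and in general $w$ cannot be made uniformly small (see Section~3). We do not expect the exponent $1/20$ to be optimal, but its value does not matter for Theorem \ref{main}.

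For Gaussian ensembles, the shape of \eqref{wPI} is suggested by the explicit log-concave density of the eigenvalues and the Brascamp--Lieb inequality, cf.\ D.~Chafa\"{\i} and J.~Lehec \cite{C-L}. Indeed, variances proportional to $1/k$ along discrete orthogonal polynomials appear in the freezing limit studied by S.~Andraus and M.~Voit \cite{A-V}. For linear statistics in the limit $N \to \infty$, see also K.~Johansson \cite{J} and M.~Ledoux and I.~Popescu \cite{L-P}. Under (W) there is no such formula for the density, and we do not know of an earlier inequality like \eqref{wPI} for general functions $f$.

Our proof follows the principle, developed by S.~Chatterjee \cite{C}, that a Poincar\'e-type inequality improves when the gradient is sensitive to noise. Here the gradient is a matrix commuting with $\Xi$, and we show that its Hoeffding terms of low order are controlled by the traces of its products with low powers of $\Xi$. Related properties of eigenvectors were obtained by other methods in \cite{B-L-Z} and \cite{C-E-S}. We use instead an approximate version of the Fock space model of free probability \cite{V-D-N}, together with a positive commutator argument. Rigidity is the only result from random matrix theory that enters the proofs of the two theorems.

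\subsection*{Outline}
Section 2 contains the proof of Theorem \ref{weighted}, followed by that of Theorem \ref{main}. In Section 3 we improve the second order bound for linear eigenvalue statistics in \cite{G-S1} from $N^{-1/2}$ to the optimal $N^{-1}$ under (W), prove concentration for Lipschitz functions of all eigenvalue gaps, and discuss optimality.

\section{Proofs}

Unless indicated otherwise, $C$ and $c$ denote positive constants depending on $\sigma$ and $s$ only. We write
\[
\Xi = \sum_e \eta_e A_e,
\]
where the $\eta_e$ are independent real random variables with mean $0$, variance $1$ and Poincar\'e constant at most $C$. In terms of the matrix units $E_{jk}$, the $A_e$ are the matrices $sE_{jj}/\sqrt{N}$ together with $(E_{jk}+E_{kj})/\sqrt{N}$, $j<k$, in the real case, or together with $(E_{jk}+E_{kj})/\sqrt{2N}$ and $\mathrm{i}(E_{jk}-E_{kj})/\sqrt{2N}$, $j<k$, in the complex case. They are Hermitian, and
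\begin{equation}\label{orth}
\Tr(A_eA_{e'}) = 0 \quad (e \ne e'), \qquad |A_e|_\HS^2 \le C/N.
\end{equation}
With $\beta = 1$ in the real and $\beta = 2$ in the complex case, every matrix $B$ satisfies
\begin{equation}\label{ABA}
\sum_e A_eBA_e = \frac{1}{N}\Big( (\Tr B)\, I + (2-\beta)B^{T} + (s^2+\beta-3)\diag(B) \Big).
\end{equation}

We need two known facts. Put $\alpha = 1$ in general, and $\alpha = 1/2$ if logarithmic Sobolev inequalities are assumed. First, for every $1$-Lipschitz function $h$ of $\eta = (\eta_e)$,
\begin{equation}\label{lip}
\|h - \E h\|_p \le Cp^\alpha, \qquad p \ge 2,
\end{equation}
see \cite{L}. By the Hoffman--Wielandt inequality, the map $\eta \mapsto \sqrt{N}\lambda$ is $C$-Lipschitz.

Second, by \cite{E-Y-Y}, Theorem 2.2, for every $\eps > 0$ and $N \ge N_0(\eps,\sigma,s)$, with probability at least $1/2$ we have
\[
|\lambda_j - \gamma_j| \le N^{-2/3+\eps} \min(j, N+1-j)^{-1/3} \qquad \text{for all } j.
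\]
(The theorem is applied to $(1+(s^2-1)/N)^{-1/2}\,\Xi$, whose variances sum to one in each row. The rescaling contributes only $O(1/N)$.) Summing the squares, we see that $|\lambda - \gamma|$, where $\gamma = (\gamma_1,\ldots,\gamma_N)$, has a median not exceeding $CN^{-1/2+\eps}$. Hence \eqref{lip} gives
\begin{equation}\label{rigid}
\big\|\, |\lambda - \gamma|\, \big\|_p \le C_\eps N^{-1/2}(p^\alpha + N^\eps), \qquad p \ge 2.
\end{equation}

For bounded $N$, Theorem \ref{weighted} holds with $w = 1$. Until its proof is complete, we therefore assume that $N$ is large.

We begin with some bounds for polynomials. Let $U_k$ be the Chebyshev polynomials defined by $U_{-1} = 0$, $U_0 = 1$ and $U_{k+1}(x) = xU_k(x) - U_{k-1}(x)$. They are orthonormal in $L^2(\rho)$. Polynomials act on vectors coordinatewise, and $J = [-2-N^{-1/5},\, 2+N^{-1/5}]$.

\begin{lemma}\label{poly}
For $k \le N^{1/10}$ we have $|U_k| \le C(k+1)$ on $J$. If $q$ is a real polynomial of degree at most $N^{1/10}$ with $\int q^2\, d\rho = 1$, then
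\[
\sup_J |q| \le CN^{3/20}, \qquad \sup_J |q'| \le CN^{7/20}, \qquad |q(\gamma)| \ge \sqrt{N}/2.
\]
\end{lemma}

\begin{proof}
Any $x \in J$ can be written as $\zeta + \zeta^{-1}$ with $1 \le |\zeta| \le \exp(N^{-1/10})$, and then $U_k(x) = \sum_{i=0}^k \zeta^{k-2i}$. This proves the first claim. The bound on $q$ follows by expanding in the $U_k$ and using the Cauchy--Schwarz inequality, and the bound on $q'$ then follows from Markov's inequality for polynomials. Finally, $N^{-1/2}|q(\gamma)|$ is the $L^2(\rho)$-norm of the step function equal to $q(\gamma_j)$ on $(\gamma_{j-1},\gamma_j]$. Since $\sum_j (\gamma_j - \gamma_{j-1})^2 \le 16$, its $L^2(\rho)$-distance from $q$ is at most $4N^{-1/2}\sup_J|q'| \le 1/2$.
\end{proof}

Next we recall the Hoeffding decomposition. Let $\E_e$ denote integration over $\eta_e$, and put $D_e = 1 - \E_e$. The operators
\[
\Pi_S = \prod_{e \in S} D_e \prod_{e \notin S} \E_e
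\]
are mutually orthogonal projections which sum to the identity. We write $\Pi_m = \sum_{|S| = m}\Pi_S$, $\Pi_{\le m} = \Pi_0 + \ldots + \Pi_m$ and $V_m = \Pi_mV$. These operators act on scalar functions of $\eta$ and, entrywise, on the Hilbert space $\cH$ of $\mathbb{C}^{N \times N}$-valued functions with norm $\|V\| = (\E|V|_\HS^2)^{1/2}$. Put $\cH_S = \Pi_S\cH$ and $\cH_m = \Pi_m\cH$.

\begin{lemma}\label{hoeff}
Suppose that the $\eta_e$ have densities. For any bounded Lipschitz function $F$ of $\eta$,
\[
\Var(F) \le C \sum_{m \ge 0} \frac{1}{m+1} \sum_e \|\Pi_m \partial_eF\|_2^2.
\]
\end{lemma}

\begin{proof}
For $e \in S$, the operator $\Pi_S + \Pi_{S \setminus \{e\}}$ does not act on $\eta_e$ and hence commutes with $\partial_e$. Since $\Pi_SF = D_e(\Pi_S + \Pi_{S \setminus \{e\}})F$, the Poincar\'e-type inequality in the variable $\eta_e$ gives
\[
\|\Pi_SF\|_2^2 \le C\big( \|\Pi_S\partial_eF\|_2^2 + \|\Pi_{S \setminus \{e\}}\partial_eF\|_2^2 \big).
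\]
Averaging over $e \in S$ and summing over $S \ne \emptyset$, we get
\[
\Var(F) \le C\sum_e\sum_S \frac{\|\Pi_S\partial_eF\|_2^2}{|S \cup \{e\}|}.
\]
It remains to use $|S \cup \{e\}| \ge (|S|+1)/2$.
\end{proof}

To estimate the terms of low order, we split multiplication by $\Xi$ into a part which lowers the order and a part which raises it. Put $a_eV = \E_e(\eta_eV)$, so that $a_e^*V = \eta_e\E_eV$, and define bounded operators on $\cH$ by
\[
\ell V = \sum_e A_e(a_eV), \qquad rV = \sum_e (a_eV)A_e, \qquad PV = \frac{\Tr V}{N}\, I.
\]
Both $\ell$ and $r$ map $\cH_m$ into $\cH_{m-1}$ and vanish on $\cH_0$, while $P$ is an orthogonal projection commuting with every $\Pi_m$. Furthermore, let
\[
\tau = N^{1/20}, \qquad \hat\eta_e = \eta_e 1_{\{|\eta_e| \le \tau\}}, \qquad \hat\Xi = \sum_e \hat\eta_eA_e, \qquad LV = \hat\Xi V, \qquad RV = V\hat\Xi.
\]
The next lemma says that $\ell$ and $r$ nearly satisfy the relations of the left and right annihilation operators on a full Fock space, with $P$ as the vacuum projection.

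\begin{lemma}\label{fock}
Let $0 \le m \le N$.
\begin{itemize}
\item[(a)] The restriction to $\cH_m$ of each of the operators
\[
\ell\ell^* - 1, \qquad rr^* - 1, \qquad \ell r^* - r^*\ell - P, \qquad \ell P
\]
has norm at most $C(m+1)/N$. In particular, the restrictions of $\ell$, $\ell^*$, $r$ and $r^*$ to $\cH_m$ have norm at most $1 + C(m+1)/N$.
\item[(b)] We have $L = \ell + \ell^* + L_0 + L_1$, where $\|L_1\| \le C/N$ and $L_0$ maps each $\cH_m$ into itself with norm at most $C\tau\sqrt{m/N}$. The same holds with $R$ and $r$ in place of $L$ and $\ell$.
\end{itemize}
\end{lemma}

\begin{proof}
The isometry $V \mapsto V^*$ exchanges $(\ell,L)$ and $(r,R)$, so the claims about $rr^*$ and $R$ follow from those about $\ell\ell^*$ and $L$.

(a) Put $c_e = D_e + a_e^*a_e$. Since $a_ea_e^* = \E_e$,
\[
a_ea_{e'}^* = a_{e'}^*a_e + \delta_{ee'}(1 - c_e).
\]
The operator $c_e$ has norm at most $2$, preserves each $\cH_S$, and vanishes there unless $e \in S$. Therefore the identity
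\[
(\ell r^* - r^*\ell)V = \sum_e A_eVA_e - \sum_e A_e(c_eV)A_e,
\]
together with \eqref{orth} and \eqref{ABA}, gives the claim about $\ell r^* - r^*\ell - P$. Similarly,
\[
\ell\ell^*V = \sum_e A_e^2(1-c_e)V + \sum_{e,e'} A_eA_{e'}\, a_{e'}^*a_eV.
\]
By \eqref{ABA}, $\sum_e A_e^2 = (1+(s^2-1)/N)I$. Hence, for $V \in \cH_m$, the first sum differs from $V$ by at most $C(m+1)\|V\|/N$. The second sum defines a self-adjoint operator on $\cH_m$ with quadratic form $\sum_{e,e'}\langle A_ea_{e'}V, A_{e'}a_eV\rangle$. For arbitrary vectors $x_e \in \mathbb{C}^N$, set $t_{ijk} = \sum_e (A_e)_{ij}\,x_e(k)$. Then, by the Cauchy--Schwarz inequality and \eqref{orth},
\[
\Big|\sum_{e,e'} \langle A_ex_{e'}, A_{e'}x_e\rangle\Big| = \Big|\sum_{i,j,k} t_{jik}\,\overline{t_{kij}}\Big| \le \sum_{i,j,k}|t_{ijk}|^2 \le \frac{C}{N}\sum_e|x_e|^2.
\]
We apply this to each column of the matrices $a_eV$. Since $\sum_e\|a_eV\|^2 \le m\|V\|^2$ on $\cH_m$, the claim about $\ell\ell^*$ follows. Finally, if $V \in \cH_m$ and $PV = \phi I$, then
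\[
\|\ell PV\|^2 = \sum_e |A_e|_\HS^2\,\|a_e\phi\|_2^2 \le \frac{Cm}{N}\|\phi\|_2^2 \le \frac{Cm}{N^2}\|V\|^2.
\]

(b) Regard $\hat\eta_e$ as a multiplication operator, and put $b_e = D_e\hat\eta_eD_e$. Then
\[
\hat\eta_e = \E_e\hat\eta_e + \hat\eta_e\E_e - \E_e\hat\eta_e\E_e + b_e.
\]
The first three operators on the right differ from $a_e$, $a_e^*$ and $0$, respectively, by at most $\|\eta_e - \hat\eta_e\|_2$, which is at most $C\exp(-c\tau)$ by \eqref{lip}. Thus, with $L_0V = \sum_e A_e(b_eV)$, the remainder $L_1$ has norm at most $CN^2\exp(-c\tau) \le C/N$. The $b_e$ are commuting self-adjoint operators of norm at most $\tau$. They preserve $\cH_S$ and vanish there unless $e \in S$. By the joint spectral theorem and \eqref{orth}, the norm of $L_0$ on $\cH_S$ is at most
\[
\sup_{|t_e| \le \tau}\Big|\sum_{e \in S}t_eA_e\Big|_\HS \le C\tau\sqrt{|S|/N}. \qedhere
\]
\end{proof}

We come to the central estimate.

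\begin{proposition}\label{key}
Let $0 \le n \le N^{1/10}$ be an integer. Suppose that $V \in \cH$ satisfies, almost surely,
\begin{itemize}
\item[(i)] $\Xi V = V\Xi$,
\item[(ii)] $\Tr(\Xi^kV) = 0$ for $k = 0,\ldots,n$,
\item[(iii)] $V = 0$ unless $\max_e|\eta_e| \le \tau$ and the spectrum of $\Xi$ lies in $J$.
\end{itemize}
Then $\|V_n\| \le C(n+1)N^{-3/20}\,\|V\|$.
\end{proposition}

\begin{proof}
Let $\|V\| = 1$. By (i) and (iii), $LV = RV$ and $L^kV = \Xi^kV$ for all $k$. By (ii), $PV_m = 0$ for all $m$.

\emph{Step 1.} Put $z = \ell - r$. We show that
\begin{equation}\label{step1}
\|z^*V_n\| \le CN^{-3/20}.
\end{equation}
Let $M = \lceil N^{3/10}\rceil$, and consider orders $m \le 4M$. Taking the terms of order $m+1$ in $LV = RV$ and using Lemma \ref{fock}\,(b), we find
\[
\|zV_{m+2} + z^*V_m\| \le CN^{-3/10}\|V_{m+1}\| + C/N.
\]
On the other hand, for $W \in \cH_m$, $m \le N$, with $PW = 0$, Lemma \ref{fock}\,(a) gives
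\begin{align*}
\|zW\|^2 - \|z^*W\|^2 &= \|\ell W\|^2 - \|\ell^*W\|^2 + \|rW\|^2 - \|r^*W\|^2\\
&\qquad + 2\operatorname{Re}\langle W, (\ell r^* - r^*\ell)W\rangle\\
&\le C(m+1)\|W\|^2/N.
\end{align*}
Applying this to $W = V_{m+2}$ and combining the two estimates, we obtain
\[
\|z^*V_m\| \le \|z^*V_{m+2}\| + CN^{-3/10}\big(\|V_{m+1}\| + \|V_{m+2}\|\big) + C/N.
\]
Since $\sum_m\|V_m\|^2 = 1$, there is some $j \in \{1,\ldots,M\}$ with $\|V_{n+2j}\| \le M^{-1/2}$. Summing over $m = n, n+2, \ldots, n+2j-2$ and using the Cauchy--Schwarz inequality yields
\[
\|z^*V_n\| \le CM^{-1/2} + CN^{-3/10}M^{1/2} + CM/N,
\]
which proves \eqref{step1}.

\emph{Step 2.} We show that
\begin{equation}\label{step2}
\|V_n\| \le C\sum_{k=0}^n \|P\ell^kV_n\| + C(n+1)N^{-3/20}.
\end{equation}
Put $T = \ell r^*$ and $W_k = \ell^kV_n \in \cH_{n-k}$. We shall repeatedly use that $(1+C(n+1)/N)^{n+1}$ is bounded. In particular, $\|W_k\| \le C$. As $\ell z^* = \ell\ell^* - T$, \eqref{step1} implies $\|(1-T)W_0\| \le CN^{-3/20}$. By Lemma \ref{fock}\,(a), the operator
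\[
\ell T - T\ell = \ell(\ell r^* - r^*\ell - P) + \ell P
\]
has norm at most $C(n+1)/N$ on $\cH_m$ for $m \le n$. From
\[
(1-T)W_{k+1} = \ell(1-T)W_k + (\ell T - T\ell)W_k
\]
we therefore get, for all $k \le n$,
\[
\|(1-T)W_k\| \le CN^{-3/20} + C(n+1)^2/N \le CN^{-3/20}.
\]
Moreover, $TW_k$ differs from $r^*W_{k+1} + PW_k$ by at most $C(n+1)/N$. Consequently,
\[
\|W_k\| \le \big(1 + C(n+1)/N\big)\|W_{k+1}\| + \|PW_k\| + CN^{-3/20}.
\]
Since $W_{n+1} = 0$, iteration gives \eqref{step2}.

\emph{Step 3.} It remains to bound $P\ell^kV_n$ by means of (ii). Put $Q_{-1} = 0$ and $Q_k = \Pi_{\le n}P\ell^k$ for $0 \le k \le n$. Then $Q_k = Q_k\Pi_{\le 2n}$ and $\|Q_k\| \le C$. We claim that the operators
\[
\Delta_k = Q_{k+1} - Q_kL + Q_{k-1}, \qquad 0 \le k < n,
\]
have norm at most $CN^{-2/5}$. Indeed, $Q_k\ell = Q_{k+1}$. Next, $Q_k\ell^* - Q_{k-1}$ equals $Q_{k-1}(\ell\ell^*-1)$ if $k \ge 1$ and $(\ell P\Pi_{\le n})^*$ if $k = 0$, so its norm is at most $C(n+1)/N$. Finally,
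\[
\|Q_k(L_0+L_1)\| \le C\tau\sqrt{n/N} + C/N \le CN^{-2/5}.
\]
This proves the claim. By induction on $k$, the recursion for the Chebyshev polynomials gives
\[
Q_k = Q_0U_k(L) + \sum_{j=0}^{k-1}\Delta_jU_{k-1-j}(L), \qquad 0 \le k \le n.
\]
We apply both sides to $V$. By (ii), $Q_0U_k(L)V = 0$. By (iii) and Lemma \ref{poly}, $\|U_i(L)V\| = \|U_i(\Xi)V\| \le C(i+1)$ for $i \le n$. Hence
\[
\|P\ell^kV_n\| = \|\Pi_{n-k}Q_kV\| \le Cn^2N^{-2/5} \le CN^{-1/5}.
\]
Inserting this into \eqref{step2} finishes the proof.
\end{proof}

In what follows, $\pi_K$ is the orthogonal projection onto the span of $\psi_1,\ldots,\psi_K$, that is, onto $\{q(\gamma) \colon \deg q < K\}$. For $K \ge N$ it is the identity.

\begin{proof}[Proof of Theorem \ref{weighted}]
Consider the open set
\[
\Omega = \big\{\eta \colon \max_e|\eta_e| < \tau,\ |\lambda - \gamma| < N^{-1/5}\big\}.
\]
By \eqref{lip} and \eqref{rigid}, $\Prob(\Omega^c) \le C\exp(-cN^{1/20})$. Writing $v = \nabla f(\lambda)$, we shall prove that
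\begin{equation}\label{goal}
\Var f(\lambda) \le \frac{C}{N}\,\E\Big(\sum_{k=1}^N \frac{\langle v,\psi_k\rangle^2}{k} + \big(N^{-1/10} + 1_{\Omega^c}\big)|v|^2\Big).
\end{equation}
This is \eqref{wPI} with $w(\lambda)^2 = N^{-1/10} + \Prob(\Omega^c \mid \lambda)$, and \eqref{wsmall} then follows from Markov's inequality.

By a cutoff argument we may assume that $f$ has compact support. We may also assume that the $\eta_e$ have densities. Indeed, one can replace $\eta_e$ by $\sqrt{1-t^2}\,\eta_e + tg_e$ with independent standard Gaussian variables $g_e$, which keeps the Poincar\'e constants bounded. Since $1_{\Omega^c}$ is upper semicontinuous, \eqref{goal} is preserved as $t \to 0$.

The eigenvalues are now almost surely simple. If $u_1,\ldots,u_N$ are corresponding unit eigenvectors, the derivative of $f(\lambda)$ with respect to $\eta_e$ equals $\Tr(A_eV)$, where $V = \sum_j v_ju_ju_j^*$. Lemma \ref{hoeff}, \eqref{orth} and Bessel's inequality give
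\begin{equation}\label{sumbyparts}
\Var f(\lambda) \le \frac{C}{N}\sum_{m \ge 0}\frac{\|V_m\|^2}{m+1} = \frac{C}{N}\sum_{n \ge 0}\frac{\|\Pi_{\le n}V\|^2}{(n+1)(n+2)}.
\end{equation}
As $|V|_\HS = |v|$, the terms with $n > N^{1/10}$ contribute at most $N^{-1/10}\,\E|v|^2$ to the last sum.

Fix $n \le N^{1/10}$. Write $v = v' + v''$, where $v' = q(\lambda)$ is the orthogonal projection of $v$ onto the space of polynomials in $\lambda$ of degree at most $n$. Let $V = V' + V''$ be the corresponding decomposition. Proposition \ref{key} applies to $1_\Omega V''$ at each of the orders $0,\ldots,n$, so that
\[
\|\Pi_{\le n}(1_\Omega V'')\|^2 \le C(n+1)^3N^{-3/10}\,\E|v|^2.
\]
On $\Omega$, Lemma \ref{poly} and homogeneity in $q$ show that
\[
|q(\lambda) - q(\gamma)| \le N^{-1/5}\sup_J|q'| \le CN^{-7/20}|q(\gamma)|.
\]
In particular, $|q(\gamma)| \le 2|v'|$. Since $q(\gamma)$ lies in the range of $\pi_{n+1}$, it follows that on $\Omega$,
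\[
|v'|^2 = \langle v, q(\lambda)\rangle \le \big(2|\pi_{n+1}v| + CN^{-7/20}|v|\big)\,|v'|.
\]
Splitting $V = 1_\Omega V' + 1_\Omega V'' + 1_{\Omega^c}V$, we arrive at
\[
\|\Pi_{\le n}V\|^2 \le C\,\E\Big(|\pi_{n+1}v|^2 + (n+1)^3N^{-3/10}|v|^2 + 1_{\Omega^c}|v|^2\Big).
\]
We insert this into \eqref{sumbyparts}. Since
\[
\sum_{n \ge k-1}\frac{1}{(n+1)(n+2)} = \frac1k \qquad \text{and} \qquad \sum_{n \le N^{1/10}}(n+1)N^{-3/10} \le CN^{-1/10},
\]
we obtain \eqref{goal}.
\end{proof}

We now pass to higher moments, for arbitrary $N \ge 2$. By \eqref{wsmall},
\begin{equation}\label{wp}
\|w\|_p \le 2N^{-1/20} + C\exp\big(-cN^{1/20}/p\big) \le CpN^{-1/20}, \qquad p \ge 2.
\end{equation}
Put $X = \sqrt{N}(\lambda - \E\lambda)$, and for $g \in \mathcal{C}^1(\R^N)$ define the random variable
\[
\Gamma g = \Big(\sum_{k=1}^N\frac{\langle\nabla g(X),\psi_k\rangle^2}{k} + w(\lambda)^2|\nabla g(X)|^2\Big)^{1/2}.
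\]
In this notation, \eqref{wPI} reads $\Var g(X) \le C\,\E(\Gamma g)^2$.

\begin{lemma}\label{moments}
Let $p \ge 2$. If $g \in \mathcal{C}^1(\R^N)$ and $\nabla g$ has at most polynomial growth, then
\begin{equation}\label{Lp}
\|g(X) - \E g(X)\|_p \le Cp\,\|\Gamma g\|_p.
\end{equation}
Moreover, for all $K \in \mathbb{N}$ and $\eps > 0$,
\begin{equation}\label{low}
\big\|\,|\pi_KX|\,\big\|_p \le C_\eps(p^\alpha + K^\eps).
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{Lp} we use the symmetrization argument of \cite{B-L} and \cite{G-S1}, Lemma 2.2. Let $X'$ be an independent copy of $X$, and put $\Delta = g(X) - g(X')$. The function $|\Delta|^{p/2}\operatorname{sign}(\Delta)$ is $\mathcal{C}^1$-smooth and has mean zero. Subadditivity of the variance and Theorem \ref{weighted} give
\[
\E|\Delta|^p \le Cp^2\,\E\big(|\Delta|^{p-2}(\Gamma g)^2\big).
\]
By H\"older's inequality, $\|\Delta\|_p \le Cp\|\Gamma g\|_p$, and Jensen's inequality yields \eqref{Lp}.

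In view of \eqref{lip}, it suffices to prove \eqref{low} for $p = 2$. If $K \le N^{1/10}$, Theorem \ref{weighted} for linear functions and \eqref{wp} give
\[
\E|\pi_KX|^2 \le C\sum_{k \le K}\big(k^{-1} + N^{-1/10}\big) \le C\log(2K).
\]
If $K > N^{1/10}$, use $|\pi_KX| \le |X|$ and \eqref{rigid} with $\eps/10$ in place of $\eps$.
\end{proof}

In order to argue by induction on $d$, we prove a vector-valued form of Theorem \ref{main}. Operator norms of multilinear maps with values in a normed space are defined as in the scalar case. All pointwise norms in the next proof are denoted by $|\cdot|$.

\begin{proposition}\label{vector}
Let $\cB$ be a real normed space of dimension at most $m \in \mathbb{N}$, and let $F \colon \R^N \to \cB$ be $\mathcal{C}^d$-smooth. Suppose that $|F^{(d)}|_\Op \le 1$ on $\R^N$ and $\E F^{(j)}(X) = 0$ for $j = 0,\ldots,d-1$. Then, for all $p \ge 2$ and $\eps > 0$,
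\[
\big\|\,|F(X)|\,\big\|_p \le C(p^\alpha + m^\eps)^d,
\]
where $C$ depends on $d$, $\eps$, $\sigma$ and $s$ only.
\end{proposition}

\begin{proof}
In this proof, constants may also depend on $d$ and $\eps$. Assume the assertion for the orders $1,\ldots,d-1$ and every $\eps > 0$; for $d=1$ nothing is assumed. Put
\[
K = \big\lceil (mp^{d+1})^{40}\big\rceil, \qquad \delta = \min\Big(\frac{\eps}{80}, \frac{1}{160(d+1)}\Big),
\]
so that
\begin{equation}\label{Kdelta}
K^\delta \le C(p^\alpha + m^\eps).
\end{equation}
Split $X = Y + Z$ with $Y = \pi_KX$. We compare $F(X)$ with $F(Z)$ and show that $F(Z)$ has bounded fluctuations.

For an integer $K' \ge K$, let $F_{K'}^{(j)}(x)$ be the restriction of the $j$-linear map $F^{(j)}(x)$ to the range of $\pi_{K'}$. For $1 \le j \le d-1$, the function $F_{K'}^{(j)}$ takes values in a space of dimension at most $m(K')^j \le (K')^d$, which we equip with the operator norm. It satisfies the hypotheses of the proposition at order $d-j$. The induction hypothesis, with $\delta/d$ in place of $\eps$, gives
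\[
\big\|\,|F_{K'}^{(j)}(X)|\,\big\|_{4p} \le C\big(p^\alpha + (K')^\delta\big)^{d-j}.
\]
Set
\[
\Theta_{K'} = \sum_{j=1}^{d-1}|F_{K'}^{(j)}(X)|\,|Y|^{j-1} + |Y|^{d-1}.
\]
By H\"older's inequality and \eqref{low},
\begin{equation}\label{Theta}
\|\Theta_{K'}\|_{2p} \le C\big(p^\alpha + (K')^\delta\big)^{d-1} \le Cp^{d-1}(K')^{1/40}.
\end{equation}
Since $Y$ lies in the range of $\pi_{K'}$, Taylor's formula at the point $X$ shows that
\begin{equation}\label{taylor}
|F(Z) - F(X)| \le |Y|\,\Theta_K, \qquad |F_{K'}^{(1)}(Z)| \le \Theta_{K'}.
\end{equation}
From the first inequality, \eqref{low}, \eqref{Theta} and \eqref{Kdelta}, we get
\begin{equation}\label{compare}
\big\|\,|F(X) - F(Z)|\,\big\|_p \le C(p^\alpha + m^\eps)^d.
\end{equation}
As $\E F(X) = 0$, the same bound holds for $|\E F(Z)|$. It therefore suffices to prove
\begin{equation}\label{high}
\big\|\,|F(Z) - \E F(Z)|\,\big\|_p \le C.
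\end{equation}

If $K \ge N$, then $Z = 0$ and there is nothing to prove. Let $K < N$, let $\varphi$ be a linear functional on $\cB$ of norm one, and put $g(x) = \varphi(F(x - \pi_Kx))$. Then $\pi_K\nabla g = 0$, and $|\pi_{K'}\nabla g(X)| \le \Theta_{K'}$ by \eqref{taylor}. Grouping the indices $k > K$ into dyadic blocks, we obtain
\[
\Gamma g \le \sum_{i \ge 0}(2^iK)^{-1/2}\,\Theta_{2^{i+1}K} + w(\lambda)\,\Theta_N.
\]
By \eqref{Lp}, \eqref{wp} and \eqref{Theta},
\[
\|g(X) - \E g(X)\|_p \le Cp\big(p^{d-1}K^{-19/40} + p^dN^{-1/40}\big) \le Cp^{d+1}K^{-1/40} \le C/m.
\]
By Auerbach's lemma, there are at most $m$ functionals $\varphi_i$ of norm one such that $|y| \le \sum_i|\varphi_i(y)|$ for all $y \in \cB$. Summing the last estimate over these functionals proves \eqref{high}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Proposition \ref{vector} with $\cB = \R$ to the function
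\[
F(x) = N^{d/2}f\big(\E\lambda + x/\sqrt{N}\big).
\]
This gives $\|N^{d/2}f\|_p \le Cp^{\alpha d}$ for $p \ge 2$, with $C = C(d,\sigma,s)$. Hence $h = |N^{d/2}f|^{1/(\alpha d)}$ satisfies $\|h\|_k \le Ck$ for all $k \in \mathbb{N}$. Expanding the exponential, we get $\int\exp(ch)\,d\mu^{(N)} \le 2$ for small $c > 0$. This is \eqref{mainPI} for $\alpha = 1$ and \eqref{mainLSI} for $\alpha = 1/2$.
\end{proof}

\section{Applications}

We first return to the example which prompted our question. For $h \in \mathcal{C}^2(\R)$ with $0 < \|h''\|_\infty < \infty$, consider the linear eigenvalue statistic with its linear part removed,
\[
\tilde S_N = \sum_{j=1}^N\big(h(\lambda_j) - \E h(\lambda_j)\big) - \sum_{j=1}^N(\lambda_j - \E\lambda_j)\,\E h'(\lambda_j).
\]
It is shown in \cite{G-S1}, Proposition 3.2, and \cite{G-S2}, Proposition 1.10, that $\tilde S_N$ is at most of order $N^{-1/2}$. As a function of $\lambda$, it is centered together with its gradient, and its Hessian is the diagonal matrix with entries $h''(\lambda_j)$. Thus Theorem \ref{main} with $d = 2$ yields:

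\begin{proposition}\label{linear}
Assume \textup{(W)}. With $c = c(\sigma,s) > 0$,
\[
\E\exp\Big(c\,\big(N|\tilde S_N|/\|h''\|_\infty\big)^{1/2}\Big) \le 2.
\]
If the laws in \textup{(W)} also satisfy a logarithmic Sobolev inequality with constant $\sigma^2$, then
\[
\E\exp\big(c\,N|\tilde S_N|/\|h''\|_\infty\big) \le 2.
\]
\end{proposition}

The order $N^{-1}$ is optimal. Indeed, for $h(x) = x^2$ we have $N\tilde S_N = |X|^2 - \E|X|^2$, and
\[
|X|^2 = (\Tr\Xi)^2 + |X - \pi_1X|^2.
\]
For the GOE, the trace is a centered Gaussian variable of variance $2$ and is independent of the traceless part of $\Xi$. Hence the two summands are independent, and $\Var(N\tilde S_N) \ge 8$.

Note that \cite{G-S1} and \cite{G-S2} impose no conditions on the means and variances of the entries, and in that generality their order $N^{-1/2}$ cannot be improved. To see this, add $t\diag(1,\ldots,N)$ to a GOE matrix and let $t \to \infty$. Then $\lambda_j - tj \to \xi_{jj}/\sqrt{N}$, and for $h(x) = x^2$ the statistic $\tilde S_N$ converges to $N^{-1}\sum_j(\xi_{jj}^2 - 2)$.

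Our second application concerns the vector of rescaled gaps
\[
\mathbf{g} = \big(N(\lambda_2 - \lambda_1), \ldots, N(\lambda_N - \lambda_{N-1})\big) \in \R^{N-1}.
\]
Let $\Phi \colon \R^{N-1} \to \R$ be Lipschitz with constant $(N-1)^{-1/2}$. Examples are the average of a $1$-Lipschitz function over all gaps, and the quadratic Wasserstein distance between the empirical gap distribution and any fixed law with finite second moment. For such $\Phi$, the usual Poincar\'e-type inequality only gives $\Var\Phi(\mathbf{g}) \le C$, and rigidity does not resolve individual gaps. Theorem \ref{weighted} shows that all these functions are asymptotically deterministic.

\begin{proposition}\label{gaps}
Assume \textup{(W)}, and let $\Phi$ be as above. For $0 \le t \le N^{1/21}$,
\[
\Prob\big(|\Phi(\mathbf{g}) - \E\Phi(\mathbf{g})| \ge tN^{-1/20}\big) \le C\exp(-ct),
\]
where $C, c > 0$ depend on $\sigma$ and $s$ only.
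\end{proposition}

\begin{proof}
We may assume that $N$ is large and, by uniform approximation, that $\Phi$ is smooth. Write $\Phi(\mathbf{g}) = g(X)$. For every $v \in \R^N$,
\[
\langle\nabla g, v\rangle^2 \le 2\sum_{j<N}(v_{j+1} - v_j)^2.
\]
In particular, $|\nabla g| \le C$. If $v = q(\gamma)$ with $q$ as in Lemma \ref{poly}, the right-hand side is at most $32\sup_J|q'|^2 \le CN^{-3/10}|v|^2$. Hence $|\pi_K\nabla g| \le CN^{-3/20}$ for $K = \lfloor N^{1/10}\rfloor + 1$, and so $\Gamma g \le C(N^{-1/20} + w(\lambda))$. By \eqref{Lp} and the first inequality in \eqref{wp},
\[
\|g(X) - \E g(X)\|_p \le CpN^{-1/20}, \qquad 2 \le p \le N^{1/21}.
\]
Now apply Chebyshev's inequality with $p = ct$. If $ct < 2$, the claim is trivial.
\end{proof}

We finish with the optimality statements made in the introduction. Let $q$ be the polynomial of degree $d$ with leading coefficient $1/d!$ such that $\E q^{(k)}(\Tr\Xi) = 0$ for all $k < d$. Then
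\[
f(x) = N^{-d/2}q(x_1 + \ldots + x_N)
\]
satisfies the hypotheses of Theorem \ref{main}. For the GOE, $N^{d/2}f(\lambda)$ is a fixed polynomial of degree $d$ in a Gaussian variable, so neither the scale $N^{-d/2}$ nor the exponent $2/d$ can be improved. If the diagonal entries have a two-sided exponential law, then $\E\exp(c|\Tr\Xi|^\theta) = \infty$ for all $c > 0$ and $\theta > 1$. Hence the exponent $1/d$ in \eqref{mainPI} cannot be increased.

As for Theorem \ref{weighted}, take the GUE, fix $k$, and let $f(x) = \sum_jh(x_j)$ with $h' = U_{k-1}$. By the central limit theorem of \cite{J}, $f - \E f$ is asymptotically normal with variance $1/k$. On the other hand, $|N^{-1/2}\nabla f(\lambda) - \psi_k| \to 0$ in every $L^p$, by \eqref{rigid} and the orthonormality of the $U_i$ in $L^2(\rho)$. Thus the coefficients $1/k$ in \eqref{wPI} cannot be replaced by a sequence of smaller order.

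Finally, suppose that \eqref{wPI} held with $\sup w \to 0$ as $N \to \infty$ for two-sided exponential entries, and let $g(x) = x_N$. Lemma \ref{poly} gives $|\pi_K\nabla g| \le CN^{-7/20}$ for $K = \lfloor N^{1/10}\rfloor + 1$. Then \eqref{Lp} would imply that $\sup_{p \ge 2}\|X_N\|_p/p \to 0$. But $\sqrt{N}\lambda_N \ge \xi_{11}$, so that $\liminf_{p \to \infty}\|X_N\|_p/p \ge c$ for every $N$. The exceptional set in \eqref{wsmall} is therefore unavoidable.

\end{document}
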